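# Random Transects Are Order-Optimal for Multi-Robot Information Gathering in Non-Uniform Spatiotemporal Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of robots with limited speed and noisy sensors must keep an up-to-date map of a field whose spatial and temporal lengthscales differ between regions. We determine how accurate that map can be. For separable Matérn Gaussian processes of any smoothness and in any dimension, we give a formula for the smallest long-run prediction error over all policies, including adaptive policies that know the model. The formula is exact up to a factor that does not depend on the numbers of robots and regions, the speed, the sampling period, the noise, the variances or the lengthscales. A two-phase policy attains it without knowing the lengthscales. Phase I estimates them to within a constant factor. Phase II allocates robots greedily, parks some of them, and sends the others along random straight transects. For exponential kernels in the plane, the part of the optimal error caused by the speed limit $v$ decays as $(\log v)/v$. Lawnmower sweeps cannot improve on $v^{-1/2}$, and parked robots gain nothing from speed.

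## I. Introduction

Robots that monitor wind, temperature or pollution face a conflict between spatial scales. Resolving fine detail takes long, dense surveys, while keeping the coarse picture current takes frequent returns. In a **non-uniform spatiotemporal environment** the balance differs between regions, which compete for the same robots.

Naveed, Lee and Panagou [1] formulate this problem with one Gaussian process (GP) per region and the clarity objective of [2], [3]. Their method learns the lengthscales, assigns robots to regions, and places them at Voronoi centroids. Their regret bound compares the method with an oracle that chooses among the same placements. It leaves open how much clarity is achievable at all, and which allocation and motion achieve it.

Other guarantees cover parts of this question. Le Ny, Feron and Dahleh [4] bound the cost of Kalman filter scheduling by a convex relaxation that ignores travel. Wang, Agrawal and Panagou [5] bound the clarity attained by sensors whose positions are redrawn independently at every instant. Their bound is one-sided and involves no speed limit. Lan and Schwager [6] search numerically for good periodic trajectories. Suryan and Tokekar [7] give constant-factor algorithms for the time needed to learn a static field, and Gröchenig et al. [8] study shortest sampling paths for static bandlimited fields. To our knowledge, matching upper and lower bounds for speed-limited monitoring of a time-varying GP were not known.

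We prove such bounds, assuming only a constant number of robots per region on average.

- **A limit for every policy.** The long-run error is at least a constant times an explicit quantity $\mathcal V(N)$, which has one term each for speed, sampling rate and noise (Theorem 1).
- **A policy that attains it.** Greedy allocation and random transects have error at most a constant times $\mathcal V(N)$ (Theorem 2). Once robots are allocated, their motion does not depend on the lengthscales.
- **Unknown lengthscales.** A calibration whose duration is independent of the team size and the horizon suffices for the same guarantee (Theorem 3).

The main difficulty is to serve all scales with one path. Dividing time among sweeps of different spacings would slow each of them down. We instead split the record of each transect into along-track scales, and use each one to track a different part of the field.

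Several ingredients are borrowed. Our tracking recursion is a causal version of the residual Monte Carlo method of Wasilkowski and Woźniakowski [9] and Krieg [10]. The piecewise polynomial bases follow Alpert [11]. The eigenvalue argument in one case of the lower bound is standard in average-case approximation [12]. The use of simultaneous measurements to separate spatial from temporal variation comes from [1].

**Notation.** We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. All constants depend only on the dimension $D$, the smoothness parameters $\nu,\mu$, and the shape parameters $\kappa_0,\kappa$ defined below. A dyadic fraction of $a$ is a number $2^{-i}a$ with integer $i\ge0$.

## II. Preliminaries

### A. Clarity

A Gaussian variable with variance $\Sigma$ has clarity $q=1/(1+\Sigma)$ [2]. If $\Sigma\le\sigma^2$, then

$$\frac{\Sigma}{1+\sigma^2}\le 1-q\le\Sigma. \tag{1}$$

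We state results for variances. In units where the prior variances are at most one, they hold for the clarity deficit $1-q$ with a further factor of at most two.

### B. Spatiotemporal Gaussian Process Modeling

Let $f$ be a centered GP on $\mathbb R\times\mathbb R^D$ with covariance $k_T(t-t')k_S(p-p')$, where $k_T(0)=1$ and $k_S(0)=\sigma^2$. The temporal factor is Matérn with smoothness $\mu>0$ and lengthscale $\tau$. The spatial factor is Matérn with smoothness $\nu>0$ and lengthscale $\ell$. Their spectral densities satisfy [13]

$$S_T(\theta)\asymp\frac{\tau}{(1+\tau|\theta|)^{2\mu+1}},\qquad S_S(\omega)\asymp\frac{\sigma^2\ell^D}{(1+\ell|\omega|)^{2\nu+D}}. \tag{2}$$

The kernels of [1] have $\nu=\mu=1/2$. Theorems 1 and 2 use the Matérn form only through (2).

Let $\Delta\le\tau$ be the sampling period, and set

$$\epsilon=\frac{\Delta}{\tau},\qquad E(h)=\sigma^2\Big(\frac h\ell\Big)^{2\nu},\qquad E(h,u)=E(h)\min\{1,\epsilon u\}^{2\mu}.$$

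For $h\le\ell$, the field has variance of order $E(h)$ at spatial scale $h$. The quantity $E(h,u)$ is the error at that scale when the information about it is $u$ steps old. We also fix $R=\lfloor\mu\rfloor+1$ and $d=\lceil\nu+D/2\rceil$.

### C. Variance Estimates

The following standard estimates are proved in the Appendix.

**Lemma 1.**

(a) Let $\Lambda$ be a finite combination of point evaluations in a set of diameter $\lesssim h$, with total absolute weight $\lesssim1$. If $\Lambda$ annihilates polynomials of degree at most $\lfloor\nu\rfloor$, then $\operatorname{Var}\Lambda f(t,\cdot)\lesssim E(\min\{h,\ell\})$.

(b) Let $x(t)$ be centered with covariance $\lambda k_T$. Lagrange extrapolation from $R$ nodes spaced $u\Delta$ apart, over a distance $\lesssim u\Delta$, has bounded weights and mean squared error $\lesssim\lambda\min\{1,\epsilon u\}^{2\mu}$. For each integer $J\ge R$ there are weights $T_J(l)$, supported on $1\le l\le J$, with $|T_J(l)|\lesssim1/J$ and, for all $u>0$,

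$$\mathbb E\Big(x(t)-\sum_lT_J(l)\,x(t-lu\Delta)\Big)^2\lesssim\lambda\min\{1,\epsilon uJ\}^{2\mu}.$$

(c) Let $\phi\in L^2$ be supported on finitely many disjoint cubes of side $h$. If it is orthogonal on each cube to polynomials of degree less than $d$, then $\operatorname{Var}\langle f(t,\cdot),\phi\rangle\lesssim h^DE(h)\|\phi\|_2^2$.

**Lemma 2.** Suppose $f$ is observed at fixed points $(t_l,p_l)$ with independent $\mathcal N(0,\sigma_m^2)$ noise. Let $\phi\in L^2$ have compact support. Let $G$ be continuous and compactly supported, with $\|G\|_*^2:=\iint|\widehat G|^2/(S_TS_S)<\infty$. Then

$$\operatorname{Var}\big(\langle f(t,\cdot),\phi\rangle\mid\text{data}\big)\gtrsim\frac{\langle G(t,\cdot),\phi\rangle^2}{\|G\|_*^2+\sigma_m^{-2}\sum_lG(t_l,p_l)^2}.$$

## III. Problem Motivation & Formulation

### A. Overall Problem Motivation and Formulation

A convex domain $\mathcal D\subset\mathbb R^D$ is divided into known regions $\mathcal D_1,\dots,\mathcal D_M$. Write $a_j=|\mathcal D_j|^{1/D}$.

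**Assumption 1.** The fields in different regions are independent. The field in $\mathcal D_j$ is the restriction of a GP as in Section II-B, with parameters $\sigma_j>0$, $\ell_j\le a_j$ and $\tau_j\ge\Delta$.

**Assumption 2.** Apart from its boundary, $\mathcal D_j$ is a union of at most $\kappa_0$ possibly overlapping *patches*. Each patch is the image of $[0,a_j]^D$ under an affine map that stretches or shrinks distances by a factor of at most $\kappa$.

Every polyhedral region has this form for some $\kappa_0,\kappa$, and rectangles have $\kappa_0=1$. The bounds (2) remain valid in patch coordinates.

**Assumption 3.** The number of robots satisfies $N\ge2n_0M$, where $n_0=\kappa_0(n_a+1)$ and $n_a=\binom{\lfloor\nu\rfloor+D}{D}$.

For rectangular regions and the kernels of [1], this reads $N\ge4M$.

**Overall Problem.** At time $t_k=k\Delta$, robot $i$ measures $f(t_k,p_k^i)$ with independent $\mathcal N(0,\sigma_m^2)$ noise, where $\sigma_m>0$. Its motion obeys $\|p_{k+1}^i-p_k^i\|\le v\Delta$, where $v>0$. A policy chooses positions using all past data and independent randomness, and may move robots between regions. As in [1], let $\Sigma_k(p)$ be the posterior variance of $f(t_k,p)$ given the data from before step $k$. It is always computed under the true model. The goal is to minimize, as $K\to\infty$,

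$$P_K=\frac1K\sum_{k=1}^K\int_{\mathcal D}\Sigma_k(p)\,dp.$$

By (1), this is the long-run form of the mean clarity objective of [1]. An adaptive policy contributes a factor to the likelihood that does not involve $f$. Hence $\Sigma_k$ is the usual GP posterior variance for the realized sampling locations.

### B. Method Overview and Problem Reformulation

Consider one region with $n$ robots, and drop the index $j$. Define

$$L=an^{-1/D},\qquad b=\min\{L,\ell\},\qquad w(h)=(L/h)^D.$$

Each robot is responsible for $w(h)$ cubes of side $h$. Traveling through them takes about $w(h)h/(v\Delta)$ steps. Sampling each of them takes $w(h)$ steps. Averaging the samples in one cube over $u$ steps leaves noise of variance about $\sigma_m^2w(h)/u$. This motivates the three quantities

$$
\begin{aligned}
\Phi^{\rm speed}&=\int_0^bE\Big(h,\frac{w(h)h}{v\Delta}\Big)\frac{dh}h,\\
\Phi^{\rm rate}&=\Big(\int_0^bE\big(h,w(h)\big)^{\frac1{2\mu+1}}\frac{dh}h\Big)^{2\mu+1},\\
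\Phi^{\rm noise}&=\int_0^\ell\inf_{u\ge1}\Big[E(h,u)+\frac{\sigma_m^2w(h)}u\Big]\frac{dh}h.
\end{aligned}\tag{3}
$$

Let $\Phi_j(n)$ be their sum for region $j$, and put $V_j(n)=|\mathcal D_j|\Phi_j(n)$. We will show that the optimal value of the Overall Problem has the order of

$$\mathcal V(N)=\min\Big\{\sum_jV_j(n_j):\ n_j\in\{1,2,\dots\},\ \sum_jn_j\le N\Big\}. \tag{4}$$

The function $\Phi_j$ is nonincreasing in $n$. Each integrand in (3) changes by a bounded factor when one of $h,n,\sigma,\ell,\tau,v$ is doubled. Therefore bounded-factor changes in these parameters, or in the upper limits of integration, change each term by a bounded factor. For the same reason, each integral is comparable to the corresponding sum over dyadic scales. We call these facts *stability*.

## IV. Phase I: Coarse Lengthscale Estimation

By stability, the parameters are needed only to within constant factors. Suppose we know $\nu,\mu,\sigma_m$ and bounds

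$$\ell_j\ge\ell_-,\qquad\tau_j\le\tau_+,\qquad\sigma_j^2\ge\sigma_m^2/\Gamma,\quad\Gamma\ge1.$$

For a failure probability $\delta\in(0,1)$ and a large constant $C$, set

$$W=3+\log_2\frac{\max_ja_j}{\ell_-}+\log_2\frac{\tau_+}\Delta,\qquad n_{\rm I}=\Big\lceil C\,\Gamma^2\log\frac{MW}\delta\Big\rceil.$$

Two robots in each region estimate the covariance at the spatial lags $2^i\ell_-\le a_j/(2\kappa)$ and the temporal lags $2^i\Delta\le\tau_+$, for integers $i\ge0$. For each lag they hold still and average $n_{\rm I}$ products of two measurements separated by that lag. Successive pairs start $\lceil\tau_+/\Delta\rceil$ steps apart.

The estimate $\hat\sigma_j^2$ is the analogous average of squares minus $\sigma_m^2$, raised to $\sigma_m^2/\Gamma$ if it is smaller. The estimate $\hat\ell_j$ is the first spatial lag whose empirical covariance is below $\hat\sigma_j^2/2$, or $a_j$ if there is none. The estimate $\hat\tau_j$ is defined likewise, with default value $\tau_+$.

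The regions are treated in parallel. Including travel, Phase I takes time

$$\lesssim W\big(n_{\rm I}\tau_++\operatorname{diam}(\mathcal D)/v\big). \tag{5}$$

## V. Phase II: Robot Allocation and Random Transect Sampling

**Allocation.** Start with $n_j=n_0$ in every region. Give the remaining robots, one at a time, to a region with the largest current error per robot, $V_j(n_j)/n_j$. This is a variant of the divisor methods of apportionment [14].

**Cells and anchors.** In a region with $n$ robots, take the largest integer $i$ with $n_02^{iD}\le n$. In patch coordinates, divide each patch into cubic *cells* of side $2^{-i}a\asymp an^{-1/D}$. When discussing this policy we write $L$ for that side, as stability permits. Each cell receives $n_a$ *anchors* and one *rover*, and surplus robots are ignored.

The anchors park at a scaled copy of a fixed set of interior points that is unisolvent for polynomials of degree at most $\lfloor\nu\rfloor$. For $\nu<1$ this is a single robot at the center.

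**Transects.** Identify a cell with $[0,L)^D$. Let $s$ be the largest dyadic fraction of $L$ with $\kappa\sqrt D\,s\le v\Delta$, and put

$$m=L/s,\qquad\Omega=[0,s)\times[0,L)^{D-1}.$$

In round $k$ the rover draws $z_k$ uniformly from $\Omega$, independently of everything before, and makes $R$ passes along the same transect. A pass lasts $2m$ steps. In the first $m$ steps the rover samples

$$z_k+rse_1,\qquad r=0,\dots,m-1,$$

where $e_1$ is the first coordinate vector. In the remaining steps it travels to the start of the next pass. The choice of $s$ ensures that this respects the speed limit.

## VI. Theoretical Guarantees

We analyze the allocation rule, then prove the lower bound, the matching upper bound, and the guarantee with unknown parameters.

### A. Near-Optimality of the Allocation

**Lemma 3.** The allocation of Section V satisfies

$$\mathcal V(N)\le\sum_jV_j(n_j)\lesssim\mathcal V(2N)\le\mathcal V(N).$$

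*Proof.* Only the middle inequality needs proof. Let $\vartheta=\max_jV_j(n_j)/n_j$ at termination, so that $\sum_jV_j(n_j)\le N\vartheta$.

The regions with $n_j>n_0$ hold at least $N-n_0M\ge N/2$ robots. The largest ratio never increases during the allocation, so each such region satisfies

$$V_j(n_j-1)\ge\vartheta(n_j-1)\ge\vartheta n_j/2.$$

Now let $\sum_jn_j'\le2N$. The regions with $n_j'>8n_j$ hold at most $N/4$ of our robots. Thus the regions with both $n_j>n_0$ and $n_j'\le8n_j$ hold at least $N/4$. For these regions, monotonicity and stability give $V_j(n_j')\ge V_j(8n_j)\gtrsim\vartheta n_j$. Summing yields $\sum_jV_j(n'_j)\gtrsim N\vartheta$. ∎

### B. A Lower Bound for Every Policy

**Theorem 1.** Under Assumptions 1–3, there is $K_0$ such that all feasible trajectories satisfy

$$P_K\gtrsim\mathcal V(N)\qquad\text{for every }K\ge K_0.$$

In particular, $\liminf_K\mathbb EP_K\gtrsim\mathcal V(N)$ for every policy. The threshold $K_0$ may depend on the instance.

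*Proof.* We test the error against orthonormal wavelets, so that errors at different scales add. At each scale we count recent samples in a typical wavelet support. One critical case also needs a dimension count.

Fix deterministic trajectories and a region. Suppose that at most $nK$ samples fall in the region during the first $K$ steps, where $1\le n\le N$ is an integer. By independence, the other samples are irrelevant. We show that, for large $K$,

$$P:=\frac1{Ka^D}\sum_{k\le K}\int_{\mathcal D_j}\Sigma_k\ \gtrsim\ \Phi(n). \tag{6}$$

*Step 1: Reduction to single scales.* A tensor product of Daubechies wavelets [15] gives $\psi\in C^d(\mathbb R^D)$, supported in $[0,A]^D$ with $A\ge1$, such that the functions

$$\psi_{h,i}(p)=h^{-D/2}\psi(p/h-i),\qquad h\in2^{\mathbb Z},\ i\in\mathbb Z^D,$$

are orthonormal. Put $Q_{h,i}=h(i+[0,A]^D)$. Let $\mathcal I_h$ consist of those $i$ for which the closed $h$-neighborhood of $Q_{h,i}$ lies in the region. For $h\le c_0\ell$, with $c_0$ a small constant, Assumption 2 gives

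$$|\mathcal I_h|\asymp(a/h)^D=nw(h).$$

Fix a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. Let $\phi$ be a unit vector in the span of $\{\psi_{h,i}:i\in\mathcal I_h\}$. For $1\le u\le1/\epsilon$, set $G(t,p)=\chi((t-t_k)/(u\Delta))\phi(p)$. By (2),

$$\frac1{S_S(\omega)}\lesssim\frac{(1+h|\omega|)^{2d}}{h^DE(h)},\qquad\frac1{S_T(\theta)}\lesssim\frac{(1+u\Delta|\theta|)^{2\mu+1}}{u\Delta\,(\epsilon u)^{2\mu}}.$$

The supports have bounded overlap, so $\int(1+h|\omega|)^{2d}|\widehat\phi|^2\lesssim1$. It follows that

$$\|G\|_*^2\lesssim\frac1{h^DE(h,u)}. \tag{7}$$

Let $Z_{k,i}$ count the samples in $Q_{h,i}$ taken at steps $k'$ with $k-u<k'<k$. Define

$$P^{(h)}=\frac1{Ka^D}\sum_{k\le K}\sum_{i\in\mathcal I_h}\operatorname{Var}\big(\langle f(t_k,\cdot),\psi_{h,i}\rangle\mid\text{data before step }k\big).$$

Bessel's inequality gives $P\ge\sum_hP^{(h)}$. Lemma 2 with $\phi=\psi_{h,i}$ gives

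$$P^{(h)}\gtrsim\operatorname*{avg}_{k,i}\Big(\frac1{E(h,u)}+\frac{Z_{k,i}}{\sigma_m^2}\Big)^{-1}. \tag{8}$$

Here the average is over $1/\epsilon<k\le K$ and $i\in\mathcal I_h$, and we take $K\ge2/\epsilon$.

*Step 2: Noise.* Each sample is counted for at most $u$ values of $k$ and boundedly many $i$. Thus the average of $Z_{k,i}$ is $\lesssim u/w(h)$. By Jensen's inequality,

$$P^{(h)}\gtrsim\min\{E(h,u),\ \sigma_m^2w(h)/u\}\qquad(1\le u\le1/\epsilon).$$

If the two entries are equal for some $u$ in this range, use that $u$. If the first is always smaller, $u=1/\epsilon$ gives $P^{(h)}\gtrsim E(h)$. If it is always larger, use $u=1$ in (8), where $Z_{k,i}=0$, to get $P^{(h)}\gtrsim E(h,1)$. In each case $P^{(h)}$ is at least a constant times the infimum in (3). Summing over scales gives $P\gtrsim\Phi^{\rm noise}$.

*Step 3: Speed.* Let $c_2$ be a small constant, and choose $c_1\le c_0$ so that $c_2w(h)\ge1$ for $h\le c_1b$. For such $h$, take

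$$\xi=\max\{1,h/(v\Delta)\},\qquad u=\min\{1/\epsilon,\ c_2w(h)\xi\}.$$

The window defining $Z_{k,i}$ has $u'=\lceil u\rceil-1$ steps. If $u'=0$, all the counts vanish.

Otherwise, a robot that samples $Q_{h,i}$ during the window spends at least $\min\{u',\xi\}$ steps of the window in the $h$-neighborhood of $Q_{h,i}$. These neighborhoods lie in the region and have bounded overlap. The fraction of pairs $(k,i)$ with $Z_{k,i}>0$ is therefore

$$\lesssim\frac{u'}{w(h)\min\{u',\xi\}}\le c_2.$$

For small $c_2$, at least half of the counts vanish. By (8), $P^{(h)}\gtrsim E(h,w(h)\xi)$. Hence

$$P\gtrsim\Phi^{\rm speed}+\sum_{h\le c_1b}E(h,w(h)). \tag{9}$$

*Step 4: Sampling rate.* The quantity $E(h,w(h))$ is proportional to $h^{2\nu}$ where $\epsilon w(h)>1$, and to $h^{2\nu-2\mu D}$ elsewhere. If $\nu\ne\mu D$, the dyadic sum for $\Phi^{\rm rate}$ splits into two geometric series. Then $\Phi^{\rm rate}\lesssim\max_{h\le c_1b}E(h,w(h))$, and (9) suffices.

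Suppose $\nu=\mu D$. Then $\beta=E(h)(\epsilon w(h))^{2\mu}$ does not depend on $h$. Let $J$ count the dyadic $h\le c_1b$ with $\epsilon w(h)\le1$. If $J$ is bounded by a constant, (9) again suffices. For larger $J$ we have $\Phi^{\rm rate}\lesssim\beta J^{2\mu+1}$, and it remains to prove $P\gtrsim\beta J^{2\mu+1}$.

Regard $(f(t_k,\cdot))_{k\le K}$ as a random element of $L^2(\mathcal D_j)^K$. Its covariance is the tensor product of the spatial covariance operator and the Toeplitz matrix $[k_T(t_k-t_l)]$. We bound the eigenvalues of both factors, listed in decreasing order.

For the spatial factor, apply Lemma 2 with no data and (7) with $u=1/\epsilon$. By the min–max principle, the first $|\mathcal I_h|$ eigenvalues are $\gtrsim h^DE(h)$. If $i\in\mathcal I_h$, then $2i$ and $2i+e_1$ belong to $\mathcal I_{h/2}$. Thus the index ranges $(|\mathcal I_h|/2,|\mathcal I_h|]$ are disjoint for different $h$.

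For the temporal factor, (2) shows that the symbol is bounded and is $\gtrsim\epsilon^{2\mu}(\epsilon+|\theta|)^{-2\mu-1}$ on $[-\pi,\pi]$. Szegő's theorem [16] states that the empirical eigenvalue distribution converges to the distribution of the symbol at a uniform $\theta$. So for fixed $x\in[\epsilon,1/2]$ and large $K$, at least $xK$ eigenvalues are $\gtrsim\epsilon^{2\mu}x^{-2\mu-1}$.

Keep the coarsest $\lceil J/2\rceil$ of the $J$ scales, and set $x_h=C_1/(Jw(h))$ with a constant $C_1\ge1$. These scales satisfy $w(h)\ge1$ and $\epsilon w(h)\le2^{-D\lfloor J/2\rfloor}$. Hence $x_h\in[\epsilon,1/2]$ once $J$ exceeds a constant depending on $C_1$. Choosing $C_1$ large, we obtain at least

$$\sum_hx_hK|\mathcal I_h|/2\ \ge\ 2nK$$

eigenvalues of the tensor product, each of size

$$\gtrsim h^DE(h)\,\epsilon^{2\mu}x_h^{-2\mu-1}\asymp L^D\beta J^{2\mu+1}.$$

The array of posterior means is a linear function of at most $nK$ measurements, so it lies in a fixed subspace of dimension at most $nK$. Its total squared error is at least the sum of the eigenvalues after the first $nK$. Since $nL^D=a^D$, this gives $P\gtrsim\beta J^{2\mu+1}$ and proves (6).

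*Step 5: All regions.* Let $\bar n_jK$ be the number of samples in region $j$, and put $n_j=\max\{1,\lceil\bar n_j\rceil\}$. Then $\sum_jn_j\le N+M\le2N$. There are finitely many possible pairs $(j,n_j)$, so one threshold $K_0$ serves for all trajectories. By (6) and Lemma 3, $P_K\gtrsim\mathcal V(2N)\gtrsim\mathcal V(N)$. ∎

### C. A Matching Upper Bound

We first show how to track a changing function from one random evaluation per round.

**Lemma 4.** Let $(\Omega,\pi)$ be a probability space and $(\mathcal F_k)$ a filtration. Let $F_1,F_2,\dots$ be $\mathcal F_0$-measurable random functions with $\sup_k\mathbb E\|F_k\|_{L^2(\pi)}^2<\infty$. In round $k$ we observe the $\mathcal F_k$-measurable pair $(z_k,Y_k)$, where $Y_k=F_k(z_k)+\eta_k$. Assume that:

- $z_k$ has law $\pi$ and is independent of $\mathcal F_{k-1}$;
- given $\mathcal F_{k-1}$ and $z_k$, the noise $\eta_k$ has mean zero and variance at most $\varsigma^2$.

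Take a finite orthonormal family $(\phi_i)$ and integers $J_i\ge R$. Define

$$\bar F_k=\sum_i\phi_i\sum_lT_{J_i}(l)\langle F_{k-l},\phi_i\rangle,\qquad\gamma=\sum_l\sup_z\sum_iT_{J_i}(l)^2\phi_i(z)^2.$$

If $\gamma\le1/2$, there is a predictor $\hat F_k$, based on earlier rounds and linear in $Y_1,\dots,Y_{k-1}$, with

$$\limsup_k\mathbb E\|F_k-\hat F_k\|^2\le2\limsup_k\mathbb E\|F_k-\bar F_k\|^2+2\gamma\varsigma^2.$$

*Proof.* Let $J_*=\max_iJ_i$, and set $\hat F_k=0$ for $k\le J_*$. Define recursively

$$
\begin{aligned}
\tilde x_{i,k}&=\langle\hat F_k,\phi_i\rangle+\phi_i(z_k)\big(Y_k-\hat F_k(z_k)\big)&&(k\ge1),\\
\hat F_k&=\sum_i\phi_i\sum_lT_{J_i}(l)\,\tilde x_{i,k-l}&&(k>J_*).
\end{aligned}
$$

Given $\mathcal F_{k-1}$, the variable $\zeta_{i,k}=\tilde x_{i,k}-\langle F_k,\phi_i\rangle$ has mean zero and variance at most

$$\int\phi_i^2\big((F_k-\hat F_k)^2+\varsigma^2\big)\,d\pi.$$

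These variables are orthogonal across rounds, and orthogonal to all $\mathcal F_0$-measurable variables. So $\varepsilon_k=\mathbb E\|F_k-\hat F_k\|^2$ satisfies, for $k>J_*$,

$$
\begin{aligned}
\varepsilon_k&=\mathbb E\|F_k-\bar F_k\|^2+\sum_{i,l}T_{J_i}(l)^2\,\mathbb E\zeta_{i,k-l}^2\\
&\le\mathbb E\|F_k-\bar F_k\|^2+\gamma\Big(\varsigma^2+\max_{1\le l\le J_*}\varepsilon_{k-l}\Big).
\end{aligned}
$$

Since $\gamma\le1/2$, induction shows that $(\varepsilon_k)$ is bounded. Taking upper limits proves the claim. ∎

**Theorem 2.** Under Assumptions 1–3, the policy of Section V admits a predictor $\hat f_k$, linear in the measurements before step $k$, such that

$$\limsup_k\mathbb E\int_{\mathcal D}\Sigma_k\ \le\ \limsup_k\mathbb E\int_{\mathcal D}\big(f(t_k,\cdot)-\hat f_k\big)^2\ \lesssim\ \mathcal V(N).$$

Together with Theorem 1, this gives

$$\inf_{\text{policies}}\ \limsup_{K\to\infty}\mathbb EP_K\ \asymp\ \mathcal V(N).$$

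*Proof.* The anchors predict a piecewise polynomial part of the field, and the rovers predict the remainder. An orthogonal transform along the transect turns a rover's data into $m$ instances of Lemma 4. The key estimate is (11) below, which shows that each spatial scale is concentrated in the instances of a similar along-track scale.

The first inequality holds because the posterior mean minimizes squared error. By Lemma 3, it suffices to achieve error $\lesssim\Phi(n)$ per unit volume on one patch. We work in patch coordinates, and all scales are dyadic fractions of $a$. By stability we may round $\ell$, and hence $b$, down to such a fraction. For $h\le\ell$, choose $u_h^*\ge1$ that attains the infimum in (3) within a factor of two.

Let $\Pi f$ be the polynomial interpolant of $f$ at the anchors of each cell, and put $g=f-\Pi f$. By separability, every fixed spatial linear functional of $f$ has temporal covariance proportional to $k_T$.

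*Step 1: The polynomial part.* The patch has $n'=n_a(a/L)^D$ anchors. Divide their vector of field values by $\sqrt{n'}$ and pass to principal components, with variances $\lambda_1\ge\lambda_2\ge\cdots$. Each component is observed at every step with noise variance $\sigma_m^2/n'$.

Interpolation on all cubes of side $h\le\ell$ uses $N_h=n'w(h)$ field values. By Lemma 1(a), its error variance is $\lesssim E(h)$ at every point. Hence $\sum_{i>N_h}\lambda_i\lesssim E(h)$.

Assign the indices $i\le N_\ell$ to scale $\ell$, and the indices $N_{2h}<i\le N_h$ to scale $h<\ell$. The group at scale $h$ has at most $n'w(h)$ members and total variance $\lesssim E(h)$. Predict its members from past measurements with the weights $T_J$, where $J=\lceil Ru_h^*\rceil$. By Lemma 1(b), the total error is

$$\lesssim\sum_{h\le\ell}\Big[E(h,u_h^*)+\frac{\sigma_m^2w(h)}{u_h^*}\Big]\lesssim\Phi^{\rm noise}.$$

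The interpolation weights are bounded, so $\Pi f$ is predicted with error $\lesssim\Phi^{\rm noise}$ per unit volume.

*Step 2: One observation per round.* Fix a cell, and use its uniform probability measure for norms. Lemma 1(a) gives $\operatorname{Var}g(t,p)\lesssim E(b)$. Subtract the interpolant of the simultaneous anchor readings from each rover reading. This yields a measurement of $g$ with noise variance $\lesssim\sigma_m^2$. Given the positions, these noises are independent across steps.

Let $g_k$ be $g$ at the end of round $k$. Write each point of the cell uniquely as $p=z+rse_1$, with $z\in\Omega$. Index $r$ is visited at $R$ times in the round, spaced $2m$ steps apart. Let $F_k(p)$ be the Lagrange extrapolation of $g(\cdot,p)$ from those times to the end of the round.

This defines $F_k$ on the whole cell, without reference to $z_k$. The sequence $(F_k-g_k)$ is stationary, and Lemma 1(b) gives

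$$\mathbb E\|F_k-g_k\|^2\lesssim E(b,m). \tag{10}$$

The same extrapolation of the measurements gives $F_k(z_k+rse_1)$ for every $r$, with conditionally independent noises of variance $\lesssim\sigma_m^2$.

*Step 3: Channels and blocks.* Identify $L^2$ of the cell with $\mathbb R^m\otimes L^2(\Omega)$, using uniform probability measures on both factors. Write $\bar h=\max\{h,s\}$. All polynomials in this step have degree less than $d$.

For $H\ge s$, let $\mathcal U_H\subset\mathbb R^m$ consist of the sequences that are polynomial on each aligned run of $H/s$ indices. Thus $\mathcal U_s=\mathbb R^m$. Choose orthonormal bases of $\mathcal U_{\bar b}$ and of $\mathcal U_H\ominus\mathcal U_{2H}$ for $s\le H<\bar b$. Call their elements *channels* of level $\bar b$ and $H$, respectively. There are $\lesssim L/H$ channels of level $H$.

The dyadic cubes of side $h$ cut $\Omega$ into $B_h$ congruent boxes, where

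$$mB_h=w(h)\,\bar h/s.$$

Let $\mathcal X_h$ consist of the functions that are polynomial on each box. Rescaling a box to the unit cube shows that every orthonormal family in $\mathcal X_h$ satisfies $\sup_z\sum_i\phi_i(z)^2\lesssim B_h$.

For a channel of level $H$, decompose $L^2(\Omega)$ into the pieces $\mathcal X_h$ for $h=\min\{H,b\}$ and $\mathcal X_h\ominus\mathcal X_{2h}$ for smaller $h$. Let *block* $(H,h)$ be the span of the level-$H$ channels tensored with piece $h$. The blocks have $h\le b$ and $\bar h\le H\le\bar b$, and they decompose $L^2$ of the cell orthogonally. We claim that

$$\mathbb E\big\|\text{projection of }g_k\text{ on block }(H,h)\big\|^2\ \lesssim\ \frac{\bar h}H\,E(h). \tag{11}$$

For block $(\bar b,b)$ this follows from $\mathbb E\|g_k\|^2\lesssim E(b)$.

Every other block has $h<b$ and is orthogonal to all functions that are polynomial on each cube of side $2h$. Indeed, for fixed $r$ such a function belongs to $\mathcal X_{2h}$, which settles the case $h<\min\{H,b\}$. In the remaining case $h=H<b$, it belongs to $\mathcal U_{2H}$ for fixed $z$.

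In particular, these blocks are orthogonal to $\Pi f$. By Lemma 1(c), each normalized coefficient of $g_k$ in the block has variance $\lesssim E(h)/w(h)$. The block has dimension $\lesssim(L/H)B_h=w(h)\bar h/H$. This proves (11).

*Step 4: Averaging windows.* Put $\alpha_h=E(h,w(h))^{1/(2\mu+1)}$ and $\alpha=\sum_{h\le b}\alpha_h$, so that $\alpha^{2\mu+1}\asymp\Phi^{\rm rate}$. Define

$$u_h=\max\Big\{\frac{w(h)h}s,\ \frac{w(h)\alpha}{\alpha_h},\ u_h^*\Big\}.$$

Then $u_h\ge mB_h\ge m$. We also have $s\asymp\min\{L,v\Delta\}$ and $E(h,w(h)\alpha/\alpha_h)\le\alpha_h\alpha^{2\mu}$. It follows that

$$\sum_{h\le b}\Big[E(h,u_h)+\frac{\sigma_m^2w(h)}{u_h}\Big]\lesssim\Phi(n). \tag{12}$$

In particular, $E(b,m)\lesssim\Phi(n)$.

Take the inner product of a round's $m$ observations with one channel. The result is the corresponding component of $F_k$, evaluated at the uniform point $z_k$, plus noise of variance $\varsigma^2\lesssim\sigma_m^2/m$. We apply Lemma 4 to each channel, with $\mathcal F_0$ generated by the field. Use orthonormal bases of the pieces with $h\ge h_{\min}$, where $h_{\min}\le b$ is small enough that $E(h_{\min})\le\Phi(n)$. In block $(H,h)$ use the window

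$$J_{H,h}=\Big\lceil C_0\,\frac{u_h}m\Big(\frac H{\bar h}\Big)^{1/(4\mu)}\Big\rceil,$$

with a constant $C_0\ge R$. For a channel of level $H$, the quantity $\gamma$ in Lemma 4 satisfies

$$\gamma_H\lesssim\sum_h\frac{B_h}{J_{H,h}}\le\frac1{C_0}\sum_{h\le\min\{H,b\}}\frac{w(h)\bar h}{s\,u_h}\Big(\frac{\bar h}H\Big)^{1/(4\mu)}. \tag{13}$$

A term with $h\ge s$ is at most $(h/H)^{1/(4\mu)}$. A term with $h<s$ is at most $\alpha_h/\alpha$. The last sum is therefore bounded, and we fix $C_0$ so that $\gamma_H\le1/2$ for all $H$.

*Step 5: Summing the errors.* By (13) and (12), the noise terms of Lemma 4 add up to

$$\lesssim\sum_H\frac LH\,\gamma_H\,\frac{\sigma_m^2}m\lesssim\sum_{h\le b}\frac{\sigma_m^2w(h)}{u_h}\sum_{H\ge\bar h}\frac{\bar h}H\lesssim\Phi(n).$$

It remains to bound $F_k-\bar F_k$ over all channels. The map $F\mapsto F-\bar F$ acts on each coefficient by a convolution with bounded $\ell^1$ norm. By stationarity and (10), the summand $F_k-g_k$ contributes $\lesssim E(b,m)$.

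For the summand $g_k$, the omitted blocks contribute $\lesssim E(h_{\min})$ by (11). Rounds last $2Rm$ steps, so Lemma 1(b) and (11) bound the contribution of the retained blocks by a constant times

$$\sum_{h\le b}\ \sum_{\bar h\le H\le\bar b}\frac{\bar h}H\,E(h,mJ_{H,h})\lesssim\sum_{h\le b}E(h,u_h)\sum_{H\ge\bar h}\Big(\frac{\bar h}H\Big)^{1/2}\lesssim\Phi(n).$$

Reassembling the channels gives a predictor with $\limsup_k\mathbb E\|g_k-\hat F_k\|^2\lesssim\Phi(n)$.

At each step of round $k+1$, predict $g$ by Lagrange extrapolation from $\hat F_{k-R+1},\dots,\hat F_k$. By Lemma 1(b), the limiting error is $\lesssim\Phi(n)+E(b,m)\lesssim\Phi(n)$. Adding the predictor from Step 1 completes the proof. ∎

### D. Unknown Lengthscales

**Theorem 3.** Suppose Assumptions 1–3 and the bounds of Section IV hold. Run Phase I, whose duration is bounded by (5). Then run Phase II and the predictor of Theorem 2 with the estimated parameters. With probability at least $1-\delta$ over the Phase I data $\mathbb D_{\rm I}$,

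$$\limsup_k\mathbb E\Big[\int_{\mathcal D}\big(f(t_k,\cdot)-\hat f_k\big)^2\,\Big|\,\mathbb D_{\rm I}\Big]\lesssim\mathcal V(N),$$

where $\mathcal V(N)$ is computed with the true parameters.

*Proof.* We show that the estimates are correct up to constants, and then remove the dependence between them and the later field.

*Accuracy.* Write each product of measurements as $yy'=((y+y')^2-(y-y')^2)/4$. Successive pairs are at least $\tau_+$ apart, and Matérn correlations decay exponentially. So the vectors of the $n_{\rm I}$ values of $y$, $y'$ and $y\pm y'$ have covariance matrices of norm $\lesssim\Gamma\sigma_j^2$.

A centered Gaussian vector $X\in\mathbb R^n$ with covariance norm at most $\lambda$ satisfies [17, Lemma 1]

$$\mathbb P\Big(\big|\|X\|^2-\mathbb E\|X\|^2\big|>2\lambda(\sqrt{nx}+x)\Big)\le2e^{-x}.$$

There are at most $MW$ averages. By the choice of $n_{\rm I}$, with probability at least $1-\delta$ each is within $\sigma_j^2/10$ of its mean.

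On this event, $\hat\sigma_j\asymp\sigma_j$. A spatial lag whose empirical covariance is below the threshold has true correlation below $0.65$, so the lag is $\gtrsim\ell_j$. Any other tested lag has correlation at least $0.35$, so it is $\lesssim\ell_j$. Consecutive lags differ by a factor of two, and $\ell_-\le\ell_j\le a_j$. Hence $\hat\ell_j\asymp\ell_j$, including when the first lag or the default is selected. The same argument gives $\hat\tau_j\asymp\tau_j$.

*Conditioning.* Fix $\mathbb D_{\rm I}$ in this event. The bounds (2) hold with the estimates in place of the true parameters. So Theorem 2 and stability show that the resulting policy and predictor have limiting error $\lesssim\mathcal V(N)$ on a field drawn from the prior.

Conditionally on $\mathbb D_{\rm I}$, write $f=f'+\bar f$, where $\bar f$ is the posterior mean. The field $f'$ is centered Gaussian, and its covariance is dominated by the prior covariance. The mean $\bar f(t,\cdot)$ tends to zero uniformly as $t\to\infty$.

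Given the transects, the predictor is linear in the Phase II measurements. Its mean squared error on $f'$ with noise is therefore at most its error under the prior. Its error on $\bar f$ without noise tends to zero, by the finite memory of the anchor predictor and Lemma 4 with $\varsigma=0$. Adding the two errors proves the theorem. ∎

## VII. Results & Discussion

We now specialize to the model of [1], with $D=2$ and $\nu=\mu=1/2$.

### A. The Achievable Clarity

**Corollary 1.** For a region with $n$ robots, let $L=\sqrt{|\mathcal D_j|/n}$ and $b=\min\{L,\ell\}$. Then

$$\Phi(n)\asymp\sigma^2\min\bigg\{1,\ \frac{L^2}{v\tau\ell}\log\Big(1+\frac{v\tau b}{L^2}\Big)+\frac L\ell\sqrt{\frac\Delta\tau}+\Big(\frac{\sigma_m^2\Delta L^2}{\sigma^2\tau\ell^2}\Big)^{1/3}+\frac\Delta\tau\bigg\}. \tag{14}$$

*Proof.* Here $E(h)=\sigma^2h/\ell$. With $h_v=L^2/(v\tau)$,

$$\Phi^{\rm speed}=\frac{\sigma^2}\ell\int_0^b\min\{1,h_v/h\}\,dh\asymp\frac{\sigma^2h_v}\ell\log(1+b/h_v).$$

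The rate integral is dominated by the scale $\min\{b,L\sqrt\epsilon\}$, so $\Phi^{\rm rate}\asymp\sigma^2\min\{1,L\sqrt\epsilon/\ell\}$. The noise integrand is comparable to

$$\epsilon E(h)+\min\Big\{E(h),\sqrt{\epsilon E(h)\sigma_m^2w(h)}\Big\}.$$

The first summand integrates to $\epsilon\sigma^2$. The second is dominated by the scale with $h^3=\min\{\ell^3,\epsilon\sigma_m^2L^2\ell/\sigma^2\}$. ∎

The cube-root term depends on the team only through $n/(\sigma_m^2\Delta)$. This agrees with the finding of [5] that sensor number, noise and rate enter its bound through one parameter. The other terms show where that equivalence ends, since no improvement in sensor precision removes them.

### B. Allocation Across Regions

Each of the first three terms of (14) favors a different allocation. Minimizing one term at a time over real $n_j$, with the logarithm held fixed, gives the following densities.

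| Limiting resource | Decay with team size | Robots per unit area, proportional to |
|---|---|---|
| Speed | $N^{-1}$ | $\sigma_j\,\ell_j^{-1/2}\tau_j^{-1/2}$ |
| Sampling rate | $N^{-1/2}$ | $\sigma_j^{4/3}\ell_j^{-2/3}\tau_j^{-1/3}$ |
| Sensor noise | $N^{-1/3}$ | $\sigma_j\,\ell_j^{-1/2}\tau_j^{-1/4}$ |

These exponents quantify the observation in [1] that short lengthscales attract robots. The rule of Section V also covers teams for which different regions are limited by different resources.

### C. Comparison with Parked Robots and Lawnmower Sweeps

Consider a square region divided into $n\ge4$ squares of side $L\le\ell$. In a *lawnmower policy*, each robot owns one square and runs through equally spaced tracks parallel to a side. It repeats them forever in the same or reversed order, and transfers between tracks along the boundary of its square.

**Corollary 2.** Let $\rho=v\tau/L\ge2$. For sufficiently small $\Delta$, the long-run error per unit area is:

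- $\asymp E(L)\,\rho^{-1}\log\rho$ for random transects, which is the optimal order;
- $\gtrsim E(L)\,\rho^{-1/2}$ for every lawnmower policy;
- $\gtrsim E(L)$ for every permanent placement of parked robots, including Voronoi centroids.

*Proof.* The first claim follows from Theorems 1 and 2 and (14), whose last three terms vanish as $\Delta\to0$. Parked robots obey every speed limit, so the third follows from Theorem 1 by letting $v\to0$.

For a lawnmower with track spacing $\varpi\le L$, apply (8) at a scale that is a small constant multiple of $\varpi$. A constant fraction of the supports is never sampled. Taking $u=1/\epsilon$ gives error $\gtrsim E(L)\varpi/L$, which suffices if $\varpi\ge L/100$.

Otherwise, take $u\Delta=\min\{\tau,L^2/(100\varpi v)\}$, so that $u\ge1$ when $\Delta\le L/v$. In any such window, a robot meets at most $L/(100\varpi)+2$ tracks. They lie in at most two bands of total width at most $0.03L$. At a scale that is a small constant multiple of $L$, a constant fraction of the supports avoids these bands and the boundaries of the squares. By (8), the error is $\gtrsim E(L)\min\{1,L/(\varpi\rho)\}$. The larger of the two lower bounds is $\gtrsim E(L)\rho^{-1/2}$. ∎

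Thus parked robots can be worse than the optimum by an arbitrarily large factor, even when their number and positions are chosen with exact knowledge of the lengthscales.

## VIII. Conclusion, Limitations, and Future Work

We determined, up to a constant factor, the best long-run accuracy with which speed-limited robots can monitor a non-uniform Matérn field. Coarse calibration, greedy allocation and random transects attain it.

The constants are not optimized, so the comparisons above concern scaling and do not rank policies on a particular small instance. The upper bounds concern the steady state. The model assumes a known partition and known smoothness, and it ignores turning limits and collisions. Sharp constants, unknown partitions, nonseparable kernels and teams smaller than Assumption 3 allows remain open.

## Appendix

### A. Proof of Lemma 1

(a) Taylor's theorem gives $|\Lambda e^{\mathrm i\omega\cdot p}|\lesssim\min\{1,h|\omega|\}^{\lfloor\nu\rfloor+1}$. By (2),

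$$\operatorname{Var}\Lambda f\lesssim\sigma^2\ell^{-2\nu}\int|\omega|^{-2\nu-D}\min\{1,h|\omega|\}^{2\lfloor\nu\rfloor+2}\,d\omega\lesssim E(h).$$

The variance is also $\lesssim\sigma^2=E(\ell)$, since the weights are bounded.

(b) Lagrange weights are invariant under rescaling of time, so they are bounded. The error functional annihilates polynomials of degree at most $\lfloor\mu\rfloor$. The one-dimensional version of (a) gives the first claim.

For the second, let $J'=\lfloor J/R\rfloor$. For each $i=1,\dots,J'$, extrapolate to lag zero from the lags $i,i+J',\dots,i+(R-1)J'$. Let $T_J$ be the average of these $J'$ rules. Their node sets are disjoint, so $|T_J(l)|\lesssim1/J$. The error bound follows from the first claim and convexity.

(c) Let $G$ be a Schwartz function on $\mathbb R^D$. On each cube, subtract its best polynomial approximation of degree less than $d$ and apply the higher-order Poincaré inequality. This gives

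$$|\langle\phi,G\rangle|\lesssim h^d\|\phi\|_2\|\nabla^dG\|_2.$$

By duality, $\int(h|\omega|)^{-2d}|\widehat\phi|^2\lesssim\|\phi\|_2^2$. Since $2d\ge2\nu+D$, (2) gives

$$S_S(\omega)\lesssim h^DE(h)\big(1+(h|\omega|)^{-2d}\big).$$

Integrating against $|\widehat\phi|^2$ proves the claim. ∎

### B. Proof of Lemma 2

The posterior mean of $\langle f(t,\cdot),\phi\rangle$ is a linear combination $\sum_lc_ly_l$ of the measurements. Define the functional

$$\Lambda G=\langle G(t,\cdot),\phi\rangle-\sum_lc_lG(t_l,p_l).$$

The posterior variance equals $\operatorname{Var}\Lambda f+\sigma_m^2\sum_lc_l^2$. Fourier inversion and the Cauchy–Schwarz inequality give $|\Lambda G|\lesssim(\operatorname{Var}\Lambda f)^{1/2}\|G\|_*$. Applying Cauchy–Schwarz again to $\langle G(t,\cdot),\phi\rangle=\Lambda G+\sum_lc_lG(t_l,p_l)$ yields

$$\langle G(t,\cdot),\phi\rangle^2\lesssim\Big(\operatorname{Var}\Lambda f+\sigma_m^2\sum_lc_l^2\Big)\Big(\|G\|_*^2+\sigma_m^{-2}\sum_lG(t_l,p_l)^2\Big),$$

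which is the stated bound. ∎
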